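# Plug-and-Play Control of DC Microgrid Clusters with Role-Changing Converters: Line-Independent Global Stability of Grid-Forming/Feeding Transitions

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

The plug-and-play (PnP) controllers of Han et al. give each converter of a dc microgrid cluster a permanent role, grid-forming or grid-feeding. In operation, a converter changes role when it reaches a limit or when the bus voltage signals a new mode. Here these transitions are included by driving the controller's integrator with a monotone Lipschitz function of the local voltage and current. Converters have averaged buck-type models, lines are arbitrary RL branches, and load currents are nondecreasing in the voltage, which excludes constant-power loads. The results are the following.

- The local inequalities known for the two linear roles, imposed on the slopes of this function, guarantee global convergence on every topology, under a mild condition that rules out unbounded drift. Duty-cycle limits can be included if there is no voltage feedforward and the filter is lossy.
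- If every bus has a resistive load and at most one converter capable of exact voltage regulation, stability is globally exponential. For bounded local parameters and degrees, the constants are independent of the cluster size.
- In non-strict form, the inequalities are necessary at every smooth operating point.

These converters can fail to be passive, and a closely related controller oscillates although its Jacobian is Hurwitz everywhere. The proofs rest on a new storage function for the time derivatives of the port variables: a weighted $\ell^1$ distance from the converter's state to its steady-state curve.

## 1 Introduction

Converters in a dc microgrid (MG) are classified as grid-forming if they regulate a voltage and grid-feeding if they regulate a current. The classification describes an operating mode rather than a device. A battery converter stops forming the grid at its current limit, and a photovoltaic converter starts forming it when there is surplus power. In dc bus signaling [1], such transitions are the very means by which energy is managed.

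PnP control seeks local design rules that guarantee stability for every interconnection. Line-independent rules for grid-forming converters were obtained in [2]. Han, Tucci, Soloperto, Martinelli, Guerrero and Ferrari-Trecate [3] added grid-feeding converters and reduced the design to explicit inequalities. They also pointed out that energy management schemes lacked a system-level stability analysis. Their own theorems, however, concern a linear closed loop with fixed roles. The passivity argument underlying these results was extended in [4] to dynamic lines and nonlinear loads, again with linear controllers.

Several works treat limits and mode changes. A dedicated current-limiting controller for constant-power loads is designed in [5]. Scalable global stability with voltage containment is proved in [6], using time-scale separation and idealized converters. In [7], mode switching under bus signaling is shown to be a possible cause of instability.

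This leaves a basic question. *If every mode of every converter satisfies the PnP inequalities, is the cluster stable when the converters choose their own modes?* This is a network version of Kalman's conjecture, which is false in general from dimension four onward [8], [9]. A single MG of [3] already has dimension five. Moreover, the two roles have different quadratic storage functions.

The contributions of this paper are as follows.

(i) The answer is shown to be positive for continuous monotone mode selection at the integrator input, with monotone loads and a mild no-drift condition (Theorem 1). This covers min/max selectors, nonlinear droop and bus-signaling curves. No dwell time between modes, time-scale separation or matching of different converters is needed.

(ii) For the architecture of [3], with resistive loads and bounded local data, convergence is exponential with size-independent constants (Theorem 2). References can then be supplied by a leader-based layer with any gain (Corollary 1).

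(iii) The inequalities are necessary up to boundary cases (Theorem 3). For the standard mode logics, the large-signal and small-signal PnP regions therefore coincide up to their boundaries.

(iv) The result does not follow from passivity, which fails (Proposition 3). Nor does it follow from stability of all Jacobians (Proposition 4).

The supply rate used below is the product of the derivatives of voltage and current. It is that of $\delta$-passivity [10] and Krasovskii passivity [11]. The constant quadratic metrics commonly used with it imply incremental passivity, so they are unavailable here. The new ingredient is the storage function of Proposition 1. Its proof uses the classical eikonal property of distance functions. Path integrals to a steady-state curve have been used, with a different supply rate, for Duhem hysteresis [12]. To the author's knowledge, no line-independent global result for these transitions was previously known.

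Section 2 gives the model, and Section 3 the controllers and their storage function. Stability is analyzed in Section 4. Section 5 adds the secondary layer, and Section 6 contains examples.

**Notation.** The median of three numbers is $\operatorname{mid}\{\cdot,\cdot,\cdot\}$, and $|\cdot|$ is the Euclidean norm. Lipschitz means globally Lipschitz, and conditions on slopes hold almost everywhere (a.e.). If $\nabla\psi$ lies a.e. in a compact convex set $\mathcal K$, mollification gives $\psi(z')-\psi(z)\in\mathcal K\cdot(z'-z)$ for all $z,z'$. Hence $\frac{d}{dt}\psi(z)\in\mathcal K\cdot\dot z$ a.e. along $C^1$ curves.

## 2 DC MG Clusters with Grid-Forming/Feeding Converters

Consider $N$ buses joined by lines, with incidence matrix $B$. Bus $i$ hosts a finite, possibly empty, set $\mathcal C_i$ of converters. The electrical model is

$$
\begin{aligned}
C_i\dot V_i&=\sum_{c\in\mathcal C_i}I_c-I_{Li}(V_i)-(BJ)_i,\\
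L_l\dot J_l&=-R_lJ_l+(B^TV)_l,\\
L_c\dot I_c&=-V_i-R_cI_c+u_c,\qquad c\in\mathcal C_i .
\end{aligned}\tag{1}
$$

Here $V_i$ is a bus voltage, $J_l$ a line current, $I_c$ a filter current and $u_c$ a converter command. The parameters satisfy $C_i,R_l,L_c>0$ and $L_l,R_c\ge0$. If $L_l=0$, the line equation is algebraic and $J_l$ is not a state.

**Assumption 1.** Each load current $I_{Li}:\mathbb R\to\mathbb R$ is Lipschitz and nondecreasing.

The model of [3] is the case of two converters per bus, $L_l=0$, and affine loads with positive slope.

## 3 Design of Stabilizing Role-Changing Controllers

### 3.1 Structure of the PnP controllers

The converter index is omitted in this section. The controller is

$$
u=k_1V+k_2I+v,\qquad \dot v=f(V,I).\tag{2}
$$

The grid-forming and grid-feeding controllers of [3] correspond to $f=k_3^V(V_{ref}-V)$ and $f=k_3^C(I_{ref}-I)$. Role changes are obtained with, for example,

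$$
f=\operatorname{mid}\{k_3^C(I_{min}-I),\;k_3^V(V_{ref}-V),\;k_3^C(I_{max}-I)\},\tag{3a}
$$
$$
f=k_3^C(\varphi(V)-I),\tag{3b}
$$
$$
f=k_3^V(\psi(I)-V),\tag{3c}
$$

where $I_{min}<I_{max}$ and $\varphi,\psi$ are nonincreasing. The selector (3a) forms the grid when it can and otherwise feeds its limit current. Law (3b) implements a bus-signaling curve with dead bands and limits. Law (3c) is a nonlinear droop.

To keep the command in $[u_{min},u_{max}]$, one may use instead

$$
\dot u=\operatorname{mid}\{\mu(u_{min}-u),\;k_2\dot I+f(V,I),\;\mu(u_{max}-u)\},\qquad\mu>0,\tag{4}
$$

which leaves that interval invariant. Sampled with period $1/\mu$, this is the usual clamped incremental PI algorithm.

**Assumption 2.** Each converter uses (2), or uses (4) with $R>0$, in which case $k_1:=0$. The function $f$ is Lipschitz. Its slopes $\alpha=-\partial_Vf$ and $\beta=-\partial_If$ satisfy

$$
k_1<1,\qquad k_2<R,\qquad 0\le\alpha\le\bar\alpha<\frac{(1-k_1)(R-k_2)}{L},\qquad\beta\ge0,\tag{5}
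$$

and $\alpha+\beta\ge\sigma$, for some constants $\bar\alpha$ and $\sigma>0$.

For the two linear roles, these are exactly the inequalities of [3, Proposition 4]. A converter is called *compliant* if $\beta\ge\sigma$. Grid-feeding converters and those using (3b) are compliant.

**Remark 1.** Admissible functions $f$ are closed under minima and maxima, so mode logics can be nested. They also realize every maximal nonincreasing voltage–current curve. By Minty's parametrization [13], such a curve has the form $V+I=\chi(V-I)$ with $|\chi'|\le1$. One can take $f=\kappa(\chi(V-I)-V-I)$ with small $\kappa>0$.

### 3.2 State-space model of a controlled converter

**Lemma 1.** *Under Assumption 2, a linear change of coordinates puts the converter in the form*

$$
\lambda\dot I=X-V,\qquad\dot X=-h(\dot I,X,I),\tag{6}
$$

*where $\lambda>0$ and $h(p,X,I)$ is Lipschitz. For some $0<m\le1\le M$,*

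$$
m\le\partial_ph\le M,\qquad 0\le\partial_Xh,\ \partial_Ih\le M,\qquad\partial_Xh+\partial_Ih\ge m.\tag{7}
$$

*For a compliant converter, also $\partial_Ih\ge m$.*

*Proof.* Let $a=1-k_1$, $b=R-k_2$ and $\lambda=L/a$. For (2), set $X=(v-bI)/a$. Then (6) holds with
$$h=\big(bp-f(X-\lambda p,I)\big)/a,\qquad \nabla h=(b-\lambda\alpha,\ \alpha,\ \beta)/a .$$
For (4), set $X=u-RI$. Then $h$ is the median of the preceding function and the two functions $Rp+\mu(X+RI-u_{min})$ and $Rp+\mu(X+RI-u_{max})$. The latter have gradient $(R,\mu,\mu R)$. In both cases Assumption 2 gives the claims. ∎

Define $P$ and $Q$ on the $(X,I)$ plane by

$$
h(-P,X,I)=0,\qquad Q=h(0,X,I).
$$

By (7), both are Lipschitz and nondecreasing in each variable. They have the same sign, and $m|P|\le|Q|\le M|P|$.

In steady state $X=V$, so $\Gamma=\{Q=0\}$ is the *steady-state curve* of the converter. For (2) it is $\{f=0\}$. By (7), $\Gamma$ is nonincreasing: no point of it exceeds another in both coordinates.

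### 3.3 A local storage function

For $z=(X,I)$, let

$$
\Phi(z)=\inf_\gamma\int_\gamma\big(|P|\,|dX|+|Q|\,|dI|\big),\tag{8}
$$

where $\gamma$ ranges over Lipschitz paths from $z$ to $\Gamma$.

**Proposition 1.** *Under (7), $\Phi$ is locally Lipschitz and*

$$
\frac{Q^2}{2M^2}\le\Phi\le\frac{2Q^2}{m^2}.\tag{9}
$$

*Along every $C^1$ solution of (6), with $p=\dot I$ and $h=-\dot X$,*

$$
\dot\Phi\le hp-\min\{mp^2,\;h^2/M\}\quad\text{a.e.}\tag{10}
$$

*Proof.* **Bounds.** Move from $z$ in the direction $\pm(1,1)$ that decreases $|Q|$. By (7), $\Gamma$ is reached after a displacement of at most $|Q(z)|/m$ in each coordinate. Both weights remain at most $|Q(z)|/m$, which gives the upper bound.

Along any path, $|dQ|\le M(|dX|+|dI|)$ and both weights are at least $|Q|/M$. The integrand is thus at least $|Q||dQ|/M^2$, which gives the lower bound.

Prefixing paths with straight segments shows that $\Phi$ is locally Lipschitz and that, wherever it is differentiable,

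$$
|\partial_X\Phi|\le|P|,\qquad|\partial_I\Phi|\le|Q|.\tag{11}
$$

**Location of the gradient.** We claim that at every point of differentiability,

$$
\nabla\Phi(z)\in\mathcal T(z):=\operatorname{conv}\{(P,0),\,(0,Q),\,(P,Q)\}.\tag{12}
$$

On $\Gamma$ this follows from (11). The cases $Q(z)>0$ and $Q(z)<0$ are symmetric, so assume the first.

Let $z'\le z$ componentwise, with $Q(z')>0$. Translate any path $\gamma$ from $z$ to $\Gamma$ by $z'-z$. The translated path ends where $Q\le0$, so it can be stopped at its first point in $\Gamma$. On the retained part, monotonicity gives $0\le P(\gamma+z'-z)\le P(\gamma)$, and likewise for $Q$. Hence $\Phi(z')\le\Phi(z)$, and both partial derivatives are nonnegative at $z$.

Next, put $\theta=\max\{\partial_X\Phi/P,\ \partial_I\Phi/Q\}$ at $z$, and let $\|(x,y)\|=P(z)|x|+Q(z)|y|$. For small $\varrho$, every path from $z$ to $\Gamma$ has a first point $z'$ with $\|z'-z\|=\varrho$. By continuity of the weights, its cost up to $z'$ is at least $\varrho-o(\varrho)$. Its remaining cost is at least
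$$\Phi(z')\ge\Phi(z)-\theta\varrho-o(\varrho).$$
Both errors are uniform over paths. Taking the infimum gives $0\ge(1-\theta)\varrho-o(\varrho)$, so $\theta\ge1$.

Thus the two ratios lie in $[0,1]$, and one of them equals $1$. This proves (12).

**Dissipation.** The set $\mathcal T(z)$ is convex and depends continuously on $z$. It therefore contains the Clarke gradient of $\Phi$ at every point [14, Theorem 2.5.1]. By the chain rule [14, Theorem 2.3.10], for a.e. $t$ there is $\xi\in\mathcal T(z(t))$ such that

$$
hp-\dot\Phi=h(p+\xi_1)-\xi_2p.
$$

This expression is affine in $\xi$, so it suffices to check the three vertices.

- At $(P,0)$ it equals $h(p+P)$. Since $h$ vanishes at $p=-P$ and has slope in $[m,M]$, this is at least $h^2/M$.
- At $(0,Q)$ it equals $(h-Q)p\ge mp^2$.
- At $(P,Q)$ it equals $h(p+P)-Qp=(h-Q)p+hP$. If $Qp\le0$, the first form is at least $h^2/M$. If $Qp>0$, then $h$ and $P$ both have the sign of $Q$, and the second form is at least $mp^2$.

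This proves (10). ∎

## 4 Conditions for Stability of the Closed-Loop Cluster

### 4.1 Global stability

Let $x$ collect the bus voltages, the inductive line currents and the pairs $(X_c,I_c)$. The closed loop is $\dot x=F(x)$ with $F$ Lipschitz, so solutions exist for all times. The velocities

$$
q_i=\dot V_i,\qquad r_l=\dot J_l,\qquad p_c=\dot I_c,\qquad h_c=-\dot X_c
$$

are Lipschitz functions of $x$. Take $m,M$ common to all converters, and define

$$
W(x)=\frac12\sum_iC_iq_i^2+\frac12\sum_lL_lr_l^2+\sum_c\Big(\frac{\lambda_c}{2}p_c^2+\Phi_c(X_c,I_c)\Big).\tag{13}
$$

**Proposition 2.** *Under Assumptions 1 and 2, $W$ is bounded above and below by positive multiples of $|F(x)|^2$. Along solutions, a.e.,*

$$
\dot W\le-\sum_ig_i(t)q_i^2-\sum_lR_lr_l^2-\sum_c\min\{mp_c^2,\;h_c^2/M\},\tag{14}
$$

*where $g_i(t)\ge0$ lies between the slope bounds of $I_{Li}$.*

*Proof.* The first claim follows from (9) and $|h_c-Q_c|\le M|p_c|$. Differentiating (1) and (6) gives, a.e.,

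$$
\begin{aligned}
C_i\dot q_i&=\sum_{c\in\mathcal C_i}p_c-g_i(t)q_i-(Br)_i,\\
L_l\dot r_l&=-R_lr_l+(B^Tq)_l,\\
\lambda_c\dot p_c&=-h_c-q_i .
\end{aligned}\tag{15}
$$

Multiply by $q_i$, $r_l$ and $p_c$ respectively, and add. The coupling terms cancel. Adding (10) cancels the terms $-h_cp_c$ and gives (14). ∎

Some clusters have no equilibrium. Examples are two unlimited voltage sources with different references on one bus, and current sources that do not match a constant-current load. The next assumption excludes these two kinds of drift.

**Assumption 3.** The electrical graph is connected, and:

(i) at each bus, all curves $\Gamma_c$ except at most one contain a point at every voltage;

(ii) at least one load, or one curve $\Gamma_c$, attains every current value.

Compliant converters and selectors (3a) have the property required in (i). A single resistive load suffices for (ii). Under (4), $Q$ stays within a bounded distance of $\mu(X+RI)$, so $\Gamma$ has both properties.

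**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal X$ be the set of equilibria.*

*(a) Every bounded solution approaches $\mathcal X$.*

*(b) Under Assumption 3, $\mathcal X$ is nonempty, compact and globally asymptotically stable.*

*(c) If, in addition, some load is strictly increasing, all equilibria have the same voltages and line currents. If each bus also has at most one noncompliant converter, $\mathcal X$ is a single point.*

*Proof.* (a) The $\omega$-limit set of a bounded solution is compact and invariant, and $W$ is constant on it. Take a solution in this set. It is bounded on all of $\mathbb R$, and (14) gives $r\equiv0$ and $p_ch_c\equiv0$.

Suppose $p_c(t_0)\ne0$. On the maximal interval around $t_0$ where $p_c\neq0$, one has $h_c=0$. Thus $X_c$ is constant and $\dot I_c=-P_c(X_c,I_c)$. Since $P_c$ is nondecreasing in $I_c$, the speed $|p_c|$ is nonincreasing in time. The interval therefore extends to $-\infty$, with $|p_c(t)|\ge|p_c(t_0)|$ for $t\le t_0$. This contradicts boundedness of $I_c$, so $p_c\equiv0$.

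Now $\dot X_c=-Q_c(X_c,I_c)$ with $I_c$ constant, and the same argument gives $h_c\equiv0$. Finally, (15) reduces to $C_i\dot q_i=-g_i(t)q_i$. So $|q_i|$ is nonincreasing, and boundedness of $V_i$ on $\mathbb R$ forces $q_i\equiv0$. The solution is an equilibrium.

(b) The function $W$ is continuous, nonincreasing along solutions, and zero exactly on $\mathcal X$. By (a), it suffices to show that its sublevel sets are bounded.

Fix a sublevel set. On it, all velocities and all $Q_c$ are bounded. By (6) and (7), each $(V_i,I_c)$ then lies within a fixed distance $d$ of $\Gamma_c$. With the Laplacian $\mathcal L=B\operatorname{diag}(1/R_l)B^T$, (1) gives

$$
(\mathcal LV)_i=\sum_{c\in\mathcal C_i}I_c-I_{Li}(V_i)+O(1).\tag{16}
$$

Since $\Gamma_c$ is nonincreasing, any point $(\bar V_c,\bar I_c)\in\Gamma_c$ satisfies

$$
V_i>\bar V_c+d\ \Longrightarrow\ I_c\le\bar I_c+d,\tag{17}
$$

together with the mirror implication. Hence there are $\bar V$ and $K$ such that $V_i>\bar V$ implies $(\mathcal LV)_i\le K$. At the bus $i_0$ provided by Assumption 3(ii), the same reasoning gives $(\mathcal LV)_{i_0}\to-\infty$ as $V_{i_0}\to\infty$.

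Put $y_i=\max\{V_i-\bar V,0\}$. Comparing terms line by line,

$$
y^T\mathcal Ly\le y^T\mathcal LV\le K\sum_iy_i .
$$

Suppose $|y|\to\infty$ along a sequence. Every limit point of $y/|y|$ then lies in $\ker\mathcal L$, so it is a positive multiple of $\mathbf 1$. Thus all $V_i\to\infty$, and $\mathbf 1^T\mathcal LV\to-\infty$. This contradicts $\mathbf 1^T\mathcal L=0$. The voltages are therefore bounded above and, symmetrically, below.

Bounded voltages give bounded $J_l$ and $X_c$. By Assumption 3(i) and (17), all converter currents but one are bounded at each bus. Equation (16) bounds the remaining one.

(c) Let $\delta$ denote the difference between two equilibria. Then

$$
\delta V^T\mathcal L\,\delta V+\sum_i\delta V_i\,\delta I_{Li}=\sum_i\sum_{c\in\mathcal C_i}\delta V_i\,\delta I_c\le0.\tag{18}
$$

Every term on the left is nonnegative, so each vanishes. Thus $\delta V$ is constant across buses, and it is zero at the strictly increasing load. The voltages determine the line currents and the currents of compliant converters. Current balance determines one further current per bus. ∎

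**Remark 2.** The design conditions involve only the converter's own $R$ and $L$. After a plug-in or plug-out, Theorem 1 applies, from whatever state has been reached, to each connected component satisfying Assumption 3. No controller has to be retuned.

### 4.2 Size-independent exponential stability

A cluster is called *$\Lambda$-regular* if the following hold:

- All $C_i$, $R_l$, $\lambda_c$, nonzero $L_l$, load slopes, and the constants $m,M$ of Lemma 1 lie in $[1/\Lambda,\Lambda]$.
- Each bus has at most $\Lambda$ lines and at most $\Lambda$ converters.
- Each bus has at most one noncompliant converter.

This includes the clusters of [3] when their grid-forming laws are replaced by (3a) and their grid-feeding laws by (3b), subject to (5).

**Theorem 2.** *For each $\Lambda$ there are $K,\rho>0$ such that every $\Lambda$-regular cluster satisfying Assumptions 1 and 2 has a unique equilibrium $x^*$, and all its solutions satisfy*

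$$
|x(t)-x^*|\le Ke^{-\rho t}|x(0)-x^*|,\qquad t\ge0.\tag{19}
$$

*Proof.* All constants below depend only on $\Lambda$, and $K$ may change from line to line. Put

$$
Z=|q|^2+|r|^2+|p|^2+|h|^2,\qquad D=|q|^2+|r|^2+\sum_c\min\{p_c^2,h_c^2\},\qquad E=\sqrt{DZ}.
$$

The quantities $W$, $Z$ and $|\dot x|^2$ are comparable, and (14) gives $\dot W\le-D/K$. We add cross terms, as in Matrosov-type constructions [15], to replace $D$ by $Z$.

By (7), a.e.,

$$
Q_c=h_c-\nu_cp_c,\qquad\dot Q_c=-A_ch_c+A_c'p_c,
$$

where $\nu_c\in[m,M]$ and $A_c,A'_c\in[0,M]$. Moreover $A_c'\ge m$ on the set $\mathcal S$ of compliant converters.

By Cauchy–Schwarz, $\sum_c|p_ch_c|\le E$. Likewise, a sum of products of neighboring velocities is at most $KE$ if each product has a factor $q_i$ or $r_l$. With $i(c)$ the bus of converter $c$, define

$$
U_1=\frac12\sum_{c\in\mathcal S}Q_c^2,\qquad U_2=-\sum_{c\notin\mathcal S}C_{i(c)}q_{i(c)}p_c,\qquad U_3=\sum_c\lambda_cp_cQ_c .
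$$

Using (15), one obtains

$$
\begin{aligned}
\dot U_1&\le-m^2\sum_{c\in\mathcal S}p_c^2+KE,\\
\dot U_2&\le-\frac12\sum_{c\notin\mathcal S}p_c^2+K\sum_{c\in\mathcal S}p_c^2+KE,\\
\dot U_3&\le-|h|^2+K|p|^2+KE.
\end{aligned}
$$

The second line uses that each bus has at most one converter outside $\mathcal S$.

Let $U=\kappa_1U_1+\kappa_2U_2+U_3$, choosing first $\kappa_2$ and then $\kappa_1$ large. Since $|q|^2+|r|^2\le E$,

$$
\dot U\le-Z+KE\le-\tfrac12Z+KD,\qquad|U|\le KZ.
$$

For small $\varepsilon>0$, the function $W+\varepsilon U$ is therefore comparable to $Z$ and has derivative at most $-\varepsilon Z/2$. Hence $|\dot x(t)|\le Ke^{-\rho t}|\dot x(0)|$.

It follows that $x(t)$ converges to an equilibrium $x^*$. This equilibrium is unique by (18), since all loads are strictly increasing. Integrating from $t$ to $\infty$ and using $|F(x(0))|\le K|x(0)-x^*|$ gives (19). ∎

### 4.3 Necessity of the inequalities

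**Theorem 3.** *Consider (2) with arbitrary real $k_1,k_2$. Let $f$ be $C^1$ near a zero $(V^*,I^*)$, with slopes $\alpha,\beta$ there. Suppose that one of*

$$
k_1\le1,\quad k_2\le R,\quad\alpha\ge0,\quad\beta\ge0,\quad L\alpha\le(1-k_1)(R-k_2)
$$

*fails. Then some cluster of at most two buses, each with one copy of the converter and an affine load of positive slope, has an unstable equilibrium.*

*Proof.* Take loads $I^*+g(V-V^*)$ with $g>0$, so that $(V^*,I^*)$ is an equilibrium at each bus. Put $a=1-k_1$ and $b=R-k_2$. The linearized converter has admittance $n/d$, where

$$
n(s)=as+\alpha,\qquad d(s)=Ls^2+bs+\beta .
$$

A single bus has characteristic polynomial $(Cs+g)d+n$.

If $b<0$ or $\beta<0$, then $d$ has a root in the open right half-plane. So does the characteristic polynomial for large $g$.

Otherwise, if $a<0$ or $\alpha<0$, there is a real $s_0>0$ with $n(s_0)/d(s_0)<0$. Choose $C,g>0$ with $Cs_0+g=-n(s_0)/d(s_0)$.

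In the remaining case $L\alpha>ab$, and for a large fixed $\omega$,

$$
\operatorname{Re}\frac{n(j\omega)}{d(j\omega)}=\frac{\alpha\beta+(ab-L\alpha)\omega^2}{|d(j\omega)|^2}<0.
$$

Join two identical buses by a line with $R_l=\eta L_l$, and put $g=\eta$ and $s_0=\eta+j\omega$. The antisymmetric mode has the eigenvalue $s_0$ if

$$
Cs_0+\frac{2}{L_l(s_0+\eta)}=-\frac{n(s_0)}{d(s_0)}-\eta .
$$

As $C,L_l>0$ vary, the left side fills a sector that tends to the open right half-plane as $\eta\downarrow0$. The right side tends to a point of that half-plane. The equation is therefore solvable for small $\eta>0$. ∎

**Remark 3.** For the laws (3), with piecewise $C^1$ curves $\varphi$ and $\psi$, every slope pair of $f$ occurs at an operating point. For these laws, (5) thus describes the large-signal PnP region exactly, apart from boundary cases.

## 5 Leader-Based Distributed Secondary Controller

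Let MG $i$ hold the references $\theta_i=(V_{ref,i},I^{pu}_{ref,i})$. Its functions $f_c(V,I;\theta_i)$ are assumed Lipschitz in $\theta_i$, uniformly in $(V,I)$. As in [3], the communication graph is undirected and connected. Set $G_i=1$ if MG $i$ receives the constant leader value $\theta^{Sec}$ and $G_i=0$ otherwise, with at least one $G_i=1$. The references evolve by

$$
\dot\theta_i=-K_s\Big(\sum_{j\in\mathcal N_i^{Sec}}(\theta_i-\theta_j)+G_i(\theta_i-\theta^{Sec})\Big).\tag{20}
$$

Unlike the secondary controller of [3], this law exchanges references rather than measured outputs.

**Corollary 1.** *Suppose the cluster satisfies the hypotheses of Theorem 2 when all $\theta_i=\theta^{Sec}$. Then, for every $K_s>0$ and every initial state, $x(t)$ converges exponentially to the corresponding equilibrium $x^*$.*

*Proof.* The grounded Laplacian is positive definite [3, Lemma 4], so $\theta_i\to\theta^{Sec}$ exponentially. Thus $\dot x=F(x)+e(t)$, with $|e(t)|$ decaying exponentially. Choose $T>0$ with $Ke^{-\rho T}\le1/2$ in (19). Comparison with the unperturbed flow through Gronwall's inequality gives

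$$
|x(t+T)-x^*|\le\tfrac12|x(t)-x^*|+K'\int_t^{t+T}|e(s)|\,ds .
$$

Iteration proves the claim. ∎

In particular, each converter using (2) with the selector (3a) asymptotically either holds the leader voltage or feeds one of its limit currents.

## 6 Examples

### 6.1 Case 1: Gains of the test system of [3]

For the grid-forming converter of [3, Appendix B], the bound in (5) is $1.48\cdot0.208/0.0018\approx171$, whereas $k_3^V=30.673$. Its published gains can therefore be used in (3a) with any current limits and any $k_3^C>0$.

For the grid-feeding converter the bound is $1.01\cdot2.9015/0.018\approx162.8$, and $k_3^C=40.4018$. Every nonincreasing bus-signaling curve with $|\varphi'|\le4.0$ A/V is admissible. By Theorem 3, a segment of slope $-4.1$ A/V destabilizes some two-bus cluster.

### 6.2 Case 2: Loss of passivity at a transition

**Proposition 3.** *For all gains satisfying Assumption 2, the converter (2), (3a) fails to be passive relative to the transition point $(V_{ref},I_{max})$, even for arbitrarily small signals. In particular, it is not incrementally passive.*

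*Proof.* Let tildes denote deviations from that point. Nearby, $f=\min\{-k_3^V\tilde V,-k_3^C\tilde I\}$. Put $\kappa=k_3^C/k_3^V$, and let $\tilde V$ alternate between $\kappa\varepsilon$ and $-2\kappa\varepsilon$, each for a time $T/2$.

For $\tilde I$ near $-\varepsilon$, the two half-periods have $f=-k_3^C\varepsilon$ and $f=-k_3^C\tilde I$. The system is then periodically switched and affine. Its average has an invertible matrix and an equilibrium with $\tilde I=-\varepsilon$. For small $T$, the period map has a fixed point within $O(T)$ of that equilibrium.

On the resulting periodic solution, the mean supply $-\tilde V\tilde I$ tends to $-\kappa\varepsilon^2/2<0$ as $T\to0$. Any storage function would force this mean to be nonnegative. ∎

### 6.3 Case 3: Oscillation with nonlinear voltage feedforward

The next example uses two resonant modes, in the spirit of [8], [9].

**Proposition 4.** *If $k_1V$ in (2) may be replaced by a smooth Lipschitz function of $V$, there is a single MG with a nonconstant periodic solution whose Jacobian, at every state, is the Hurwitz matrix of a linear MG satisfying the inequalities of [3].*

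*Proof.* Take zero references, capacitance $C$, load $gV$ and unit filter inductances. The grid-forming converter has $a=\gamma+\delta$, $b=1$ and $f=-\gamma V$. The grid-feeding converter has $b=g$, $f=-2I$ and feedforward $-\varepsilon\phi(V)$. Here $\phi$ is smooth and Lipschitz, with $\phi(V)=V^2$ on $[-5,5]$.

If $C,\gamma,g,\delta>0$ and $\varepsilon$ is small, every Jacobian satisfies the inequalities and is Hurwitz by Theorem 2.

A zero-mean $2\pi$-periodic voltage with $|V|<5$ extends to a periodic solution if its Fourier coefficients satisfy

$$
\Delta(jk)V_k=-\varepsilon(V^2)_k\qquad(k\ne0),\tag{21}
$$

where

$$
\Delta(s)=1+\Big(Cs+g+\frac\gamma s+\frac\delta{s+1}\Big)\Big(s+g+\frac2s\Big).
$$

At $(C,\gamma,g,\delta)=(1,2,0,0)$, one has $\Delta(jk)=1-(k-2/k)^2$. This vanishes exactly for $|k|=1,2$. For $k=1,2$, the differential of $\Delta(jk)$ in the parameters is $j(-1)^k\eta_k$, where

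$$
\eta_k=2\,dg+\frac{d\delta}{1+jk}+jk\,dC-\frac jk\,d\gamma .
$$

The map $(dC,d\gamma,dg,d\delta)\mapsto(\eta_1,\eta_2)$ is invertible over $\mathbb R$. Indeed, the real parts determine $dg,d\delta$, and the imaginary parts then determine $dC,d\gamma$.

Seek $V=2\cos t-2\sin2t+w$, where $w$ is a real absolutely convergent Fourier series with harmonics $|k|\ge3$. For these harmonics, write (21) as $w_k=-\varepsilon(V^2)_k/\Delta(jk)$. The multiplier $1/\Delta(jk)$ is bounded and smooth in the parameters, uniformly in $|k|\geq3$. The implicit function theorem therefore solves (21) for $(w,C,\gamma,g,\delta)$ as smooth functions of small $\varepsilon$, with $w=O(\varepsilon)$. In particular, $|V|<5$.

At $\varepsilon=0$, one has $V_1=1$, $V_2=j$, $(V^2)_1=2j$ and $(V^2)_2=1$. To first order, (21) gives $\eta_1=2\varepsilon$ and $\eta_2=\varepsilon$. Their real parts read $2g+\delta/2=2\varepsilon$ and $2g+\delta/5=\varepsilon$. Hence

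$$
g=\varepsilon/6+O(\varepsilon^2),\qquad\delta=10\varepsilon/3+O(\varepsilon^2),
$$

and both are positive for small $\varepsilon>0$. ∎

## 7 Conclusions

For monotone loads and continuous monotone mode selection, the inequalities derived for fixed grid-forming and grid-feeding roles also govern the transitions between them. They give global stability on every topology satisfying the no-drift condition, and size-independent exponential stability on regular clusters. Up to boundary cases, they cannot be relaxed at any smooth operating point. All this holds although a converter can lose passivity where it changes role.

The current limits in (3a) are enforced in steady state, not at every instant. Constant-power loads, boost converters, externally forced discontinuous mode switching, and secondary layers that feed back measured outputs are not covered.
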